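# Minimax Sequential Causal Inference When the Net Effect Hides from the Point Effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider $T$ binary treatments, separated by covariates with $M$ levels, that all have the same net effect on a bounded final outcome. The assignment mechanism is unknown, may depend on the whole history, and gives each treatment a probability in $[\epsilon,1-\epsilon]$. A point effect can then vanish although the net effect does not, because later treatments compensate for earlier ones. In this article, we ask how long the net effect can hide in this way and how many units are needed to find it. We (1) characterize the sets of times at which all point effects can vanish, (2) find the least possible size of the strata on which the net effect shows, and (3) obtain the exact exponent of the minimax risk when the point effects follow a known pattern with subexponentially many classes. The threshold for uniform consistency is $e^{\kappa T}$ units, with $\kappa$ explicit. For small $\epsilon$ this is the square root of the number of strata, and no pattern is needed. Beyond a critical $\epsilon$ it is exponentially smaller, and for large $M$ it is below the fourth root. In this range, without a pattern, we locate the exponent within a factor of two.

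## 1 Introduction

When treatments are given repeatedly, a unit that misses one treatment may be more likely to receive the next. A comparison of treated and untreated units with the same history then measures the effect of the treatment together with the effect of this compensation. The comparison is called the point effect. The effect of the treatment when no further treatment follows is called the net effect or blip effect (Robins 1994, 1997).

Yin and Wang (2014) expressed the point effects as linear functions of the net effects and used this relation for likelihood inference; see also Wang and Yin (2020). They conditioned on the observed treatments and covariates, and used Markov assignment to merge strata in long sequences. They argued that a finite pattern of net effects and finite-valued variables allow consistent estimation even for long sequences, in contrast with the negative result of Robins and Ritov (1997). Their argument requires some well-estimated point effect that contains the net effect. It leaves open which point effects are guaranteed to contain it.

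For one treatment with a homogeneous effect on $d$ strata, Zeng et al. (2024, Section 4) showed that the minimax risk is of order $N^{-1}+d/N^2$, so about $\sqrt d$ units are needed. Applied to the last treatment of a sequence, this gives a sufficient sample size of about $(2M)^{T/2}$. It gives no lower bound for the sequence, because the earlier point effects are also informative. Lewis and Syrgkanis (2020) obtained horizon-dependent upper bounds when the nuisance functions can be estimated. Jajoo (2026) and Luo et al. (2026) obtained exponential lower bounds for policy evaluation with hidden states and a known assignment mechanism. We know of no earlier minimax exponent for a common net effect under unknown, history-dependent assignment.

In this article, we show that positivity limits compensation, and that this limit determines the exponent. Section 2 gives the notation. Section 3 describes where the net effect must appear in the point effects. Section 4 gives an estimate and the minimax risk. Section 5 illustrates the results, and Section 6 concludes. All proofs are in Supplementary Material A.

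## 2 Background and Notation

### 2.1 Point and net effects of treatments

The variables in temporal order are $z_1,x_1,\ldots,x_{T-1},z_T,y$, where $z_t\in\{0,1\}$, $x_t\in\{1,\ldots,M\}$ with $M\ge2$, and $y\in[0,1]$. Let $H_t=(\mathbf z_1^{t-1},\mathbf x_1^{t-1})$. A *stratum* at time $t$ is a value $h$ of $H_t$ with $p(h)=\mathrm{pr}(H_t=h)>0$. There are fewer than $(2M)^T$ strata in all.

Fix $\epsilon\in(0,1/2)$. A *design* is a joint distribution of treatments and covariates such that, on every stratum,
$$\epsilon\le\pi(h)=\mathrm{pr}(z_t=1\mid h)\le1-\epsilon. \tag{1}$$
Let $D=z_1+\cdots+z_T$, and define
$$\theta(h)=E(y\mid h,z_t=1)-E(y\mid h,z_t=0),$$
$$c(h)=E(D\mid h,z_t=1)-E(D\mid h,z_t=0).$$
Then $\theta(h)$ is the point effect. We have $|c(h)|\le T$, and $c(h)=1$ at time $T$.

Assume consistency and no unmeasured confounders. Yin and Wang (2014, Sections 3.2, 3.3 and 5.2) showed that if all net effects equal $\phi$, then
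$$\theta(h)=\phi\,c(h)\quad\text{on every stratum}, \tag{2}$$
and the sequential causal effect of always treating relative to never treating is $\psi=T\phi$. Their relation between point and net effects is triangular with unit diagonal, so (2) conversely implies that all net effects equal $\phi$. As a difference of two means of a $[0,1]$-valued outcome, $\psi$ lies in $[-1,1]$.

Let $\mathcal P$ be the set of distributions that satisfy (1) and, for some $\phi$, (2). We observe $N\ge2$ independent units from an unknown member of $\mathcal P$ and estimate $\psi$.

### 2.2 Patterns of point effects and minimax risk

A *pattern of point effects* is a known partition $g$ of the possible histories into classes. Let $\mathcal P(g)$ consist of the members of $\mathcal P$ for which $\theta$ is constant over the strata in each class. A pattern thus specifies an unsaturated model for the point effects. The finest partition imposes nothing. Define
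$$R(g)=\inf_{\tilde\psi}\sup_{\mathcal P(g)}E(\tilde\psi-\psi)^2,\qquad R_G=\max\{R(g): g\text{ has at most }G\text{ classes}\}.$$

If the assignment probabilities were known, weighting at time $T$ would give a risk of order at most $T^2/N$. The exponential sample sizes below therefore come from not knowing the assignment. Throughout, $M$ and $\epsilon$ are fixed, and all limits are taken with
$$T\to\infty,\qquad T^{-1}\log N\to\beta\in(0,\infty). \tag{3}$$

## 3 Hidden Net Effects and Visible Strata

### 3.1 Times at which all point effects can vanish

By (2), a point effect says nothing about $\phi$ when $c(h)=0$. Let
$$\alpha=\frac{1-2\epsilon}{2-2\epsilon}<\frac12 .$$

**Theorem 1.** *Let $\mathcal A\subseteq\{1,\ldots,T\}$. There is a design with $c(h)=0$ on every stratum at every time in $\mathcal A$ if and only if*
$$|\mathcal A\cap\{t,\ldots,T\}|\le\alpha\,(T-t+1)\qquad(t=1,\ldots,T). \tag{4}$$

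Thus the point effects at times in $\mathcal A$ determine $\phi$ under every design exactly when (4) fails. In particular, a nonzero net effect can be absent from all point effects at the first $n$ times if and only if $n\le\alpha T$. It always appears by the middle of the sequence, where the strata are much fewer than at the end.

### 3.2 Size of the visible strata

Call a stratum *visible* if $|c(h)|\ge1/(2T)$. For a set $S$ of strata, let
$$J(S)=\sum_{h\in S}\Phi\{Np(h)\},\qquad \Phi(x)=\min(x,x^2).$$
This measures the expected number of disjoint pairs of a treated and a control unit that share a stratum in $S$.

For $1<r\le2$, let $\lambda(r)$ be the positive root of
$$(1-\epsilon)^re^{-\epsilon\lambda}+\epsilon^re^{(1-\epsilon)\lambda}=M^{r-1}. \tag{5}$$
The root exists and is unique because the left side is convex, unbounded, and less than one at zero. Define
$$\zeta(r)=\min\left\{(r-1)\log(2M),\ (\tfrac12-\epsilon)\lambda(r)\right\},$$
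$$I(\beta)=\inf_{1<r\le2}\{r\beta-\zeta(r)\},\qquad \kappa=\tfrac12\zeta(2). \tag{6}$$
The first term in $\zeta$ comes from the last treatment, and the second from the early failure of compensation. Letting $r\downarrow1$ shows that $I(\beta)\le\beta$. Equality holds when $\beta\ge\log(2M)$.

**Theorem 2.** *Under (3),*
$$T^{-1}\log\ \inf_{\text{designs}}J(\text{visible strata})\ \longrightarrow\ I(\beta).$$
*Moreover, $I(\beta)>0$ if and only if $\beta>\kappa$.*

The design that attains the exponent keeps the expected total number of treatments at $T/2$ for as long as positivity permits. Until then, it balances active and control treatments by a biased coin of the kind introduced by Efron (1971) and Wei (1978).

## 4 Estimating the Sequential Causal Effect by Matched Pairs

### 4.1 Estimate and confidence interval

Given $g$, split each class by time, and then merge all histories at time $T$. Call the resulting sets *cells*. If $\phi\ne0$, then $c$ is constant over the strata in each cell under $\mathcal P(g)$.

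In each stratum, pair the $j$th treated unit with the $j$th control unit for as many $j$ as possible. For a cell $C$, let $n_C$ be the number of pairs. Let $\bar y_C$ and $\bar d_C$ be the averages over these pairs of the treated-minus-control differences in $y$ and in $D/T$. With $L=\log\{4N(2M)^T\}$, define
$$\mathcal I=\left\{x\in[-1,1]:\ |\bar y_C-x\bar d_C|\le2\sqrt{2L/n_C}\ \text{ for all }C\text{ with }n_C\ge1\right\}.$$
Let $\hat\psi$ be the point of this interval nearest to zero, or zero if the interval is empty. The interval inverts $g$-tests in the sense of Robins (1994). The use of units that share a sparse stratum follows Zeng et al. (2024).

**Theorem 3.** *For any $g$ and any distribution in $\mathcal P$, $\mathrm{pr}(\psi\in\mathcal I)\ge1-1/N$. If $\psi=0$, then $E\hat\psi^2\le1/N$. If $\psi\neq0$ and the distribution is in $\mathcal P(g)$, then*
$$E(\hat\psi-\psi)^2\le \frac{C_\epsilon LT^4}{\max_C J(C)},$$
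*where the maximum is over cells of visible strata and $C_\epsilon$ depends only on $\epsilon$.*

The procedure needs no knowledge of $\epsilon$, the design, or which strata are visible. Its coverage holds even if the pattern is wrong.

### 4.2 Minimax risk under a pattern

**Theorem 4.** *Assume (3), $G\ge2$ and $\log G=o(T)$. Then*
$$-T^{-1}\log R_G\ \longrightarrow\ \max\{I(\beta),0\},$$
*and $\hat\psi$ attains this exponent for every pattern with at most $G$ classes. The lower bound on the risk holds already for binary $y$ and patterns with two classes that depend only on the treatment history.*

*If $\beta<\kappa$, there are such patterns and a constant $\delta>0$ for which no test of $\psi=0$ against $\psi=\delta$ is asymptotically better than guessing, uniformly over $\mathcal P(g)$.*

Thus uniformly consistent estimation is possible for $\beta>\kappa$, with risk $N^{-I(\beta)/\beta+o(1)}$, and impossible for $\beta<\kappa$.

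### 4.3 Minimax risk without a small pattern

Let $\mathcal P_z$ be the model in which point effects may depend arbitrarily on the treatment history but not on the covariates.

**Corollary 1.** *Assume (3).*

*(a) The lower bounds of Theorem 4 hold for $\mathcal P$ and $\mathcal P_z$.*

*(b) If $\kappa=\frac12\log(2M)$, then the minimax risk over $\mathcal P$ has the exact exponent*
$$\max\{I(\beta),0\}=\max[\min\{\beta,\,2\beta-\log(2M)\},\,0].$$

*(c) Uniformly consistent estimation is possible*

- *over $\mathcal P_z$ if $\beta>\min\{\frac12\log(2M),\ \alpha\log(\sqrt M/\epsilon)\}$;*
- *over $\mathcal P$ if $\beta>\min\{\frac12\log(2M),\ \alpha\log(M/\epsilon)\}$.*

## 5 Illustration

### 5.1 Covariates with many levels

The first term in (5) lies between zero and one. Hence the second candidate for $\kappa$ satisfies
$$\alpha\log\frac{\sqrt{M-1}}{\epsilon}\ \le\ \frac{1-2\epsilon}{4}\lambda(2)\ \le\ \alpha\log\frac{\sqrt M}{\epsilon}. \tag{7}$$
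Since $(M-1)/\epsilon\ge M$, the threshold over $\mathcal P$ always lies between $\kappa$ and $2\kappa$.

Write $d=(2M)^T$ for the order of the number of strata. As $M$ grows, (7) shows that the threshold sample size is $d^{\alpha/2+o(1)}$, both under a small pattern and in $\mathcal P_z$. This is below $d^{1/4}$. With no pattern, $d^{\alpha+o(1)}$ units suffice, which is still below $d^{1/2}$. The square-root requirement for a single treatment therefore does not extend to sequences.

### 5.2 Dichotomous covariates

Take $M=2$, as in the analytical example of Yin and Wang (2014), but drop their Markov assumption. Each additional treatment multiplies the number of strata by four. The table gives the factor by which it multiplies the threshold sample size.

| $\epsilon$ | Small pattern, $e^\kappa$ | Upper bound in $\mathcal P_z$ | Upper bound in $\mathcal P$ |
|---|---|---|---|
| $\le0.20$ | 2 | 2 | 2 |
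| 0.25 | 1.75 | 1.78 | 2 |
| 0.30 | 1.54 | 1.56 | 1.72 |
| 0.40 | 1.23 | 1.23 | 1.31 |

The value $e^\kappa$ is a lower bound in all three models. By Theorem 2, $\kappa$ is nonincreasing in $\epsilon$. It leaves the value $\log2$ at $\epsilon\approx0.205$. Below that point, the last treatment alone attains the minimax exponent. Above it, using the early point effects gives an exponential gain.

## 6 Concluding Remarks

In this article, we have shown that positivity forces a common net effect to appear in the early point effects, and we have determined how much information this guarantees.

A single net effect and dichotomous variables do not by themselves give uniform consistency for long sequences. Once the variability of treatments and covariates is taken into account, the length can grow only like $\kappa^{-1}\log N$ in the worst case. An assignment condition, such as the Markov condition of Yin and Wang, is therefore more than a device for improving precision.

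The exponent in Theorem 4 is exact for the least favourable small pattern, and a particular pattern may be easier. We have not determined the exact threshold over $\mathcal P$ or $\mathcal P_z$ when $\kappa<\frac12\log(2M)$. There we have only the bounds of Corollary 1, because unknown signs of $c(h)$ can cancel when strata are pooled.

## Supplementary Material A

For a stratum at time $t$, let $V(h)=E(z_t+\cdots+z_T\mid h)$, and put $V=0$ at time $T+1$. Since $E(D\mid h,z_t=z)=E(D\mid h)+\{z-\pi(h)\}c(h)$, we have
$$E\{V(H_{t+1})\mid h,z_t=z\}=V(h)-z+\{z-\pi(h)\}c(h). \tag{8}$$

### Proof of Theorem 1 in Section 3.1

Let $a_t=|\mathcal A\cap\{t,\ldots,T\}|$ and $b_t=T-t+1-a_t$. Define
$$\mathcal V_t=[a_t+\epsilon b_t,\ (1-\epsilon)b_t],\qquad \mathcal V_{T+1}=\{0\}.$$
Condition (4) says exactly that every $\mathcal V_t$ is nonempty.

Suppose that $c=0$ at the times in $\mathcal A$. We show by backward induction that $V(h)\in\mathcal V_t$ on every stratum at time $t$. If $t\in\mathcal A$, then (8) and the induction hypothesis put both $V(h)$ and $V(h)-1$ in $\mathcal V_{t+1}$, so $V(h)\in\mathcal V_t$. If $t\notin\mathcal A$, then $V(h)=\pi(h)+E\{V(H_{t+1})\mid h\}$, which lies in $\mathcal V_t$ by (1). Hence (4) holds.

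Conversely, assume (4). We show by backward induction that each $v\in\mathcal V_t$ is the expected number of treatments under some assignment from time $t$ onward that has $c=0$ at the remaining times in $\mathcal A$.

If $t\in\mathcal A$, both $v$ and $v-1$ lie in $\mathcal V_{t+1}$. Assign $z_t$ by a fair coin and continue with expected number $v-z_t$. This gives $c=0$ at time $t$. If $t\notin\mathcal A$, write $v=\pi+v'$ with $\pi\in[\epsilon,1-\epsilon]$ and $v'\in\mathcal V_{t+1}$. Treat with probability $\pi$ and continue with expected number $v'$. Taking $t=1$ gives the design. ∎

### Proof of Theorem 2 in Section 3.2

We need three lemmas. For $u\in[0,1]$ and $f\in[0,\frac12]$, define
$$\eta=-f\log f-(1-f)\log(1-f),\qquad \chi=-f\log(1-\epsilon)-(1-f)\log\epsilon,$$
$$\nu=\frac{(1-u)(\frac12-\epsilon)}{1-\epsilon-f},\qquad A=\nu(\chi-\eta),\qquad B=u\log(2M)+\nu(\eta+\log M).$$
For a set $S$ of strata at one time, write $p(S)=\sum_{h\in S}p(h)$.

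**Lemma 1.** *Fix $(u,f)$. For large $T$, every design has a set $S$ of visible strata at one time with*
$$p(S)\ge e^{-AT-o(T)},\qquad |S|\le e^{BT+o(T)},$$
*uniformly over designs. If $u=f=0$, these strata share one treatment history.*

*Proof.* Put $t_0=\min(\lfloor uT\rfloor,T-1)$, $k=T-t_0$, and
$$n=\min\left\{k,\ \left\lceil\frac{(\frac12-\epsilon)k+1}{1-\epsilon-f}\right\rceil\right\}=\nu T+O(1).$$
Define a distribution $Q$ as follows. Covariates keep their conditional distributions, and the first $t_0$ treatments follow the design. The later treatments are given independently, with probability $f$ if $V(H_{t_0+1})\ge k/2$ and with probability $1-f$ otherwise. We claim that
$$\sum_{t=t_0+1}^{t_0+n}E_Q|c(H_t)|\ge1. \tag{9}$$

If $n=k$, this holds because $c=1$ at time $T$. Otherwise, condition on $H_{t_0+1}$. Interchanging the two treatment labels leaves $c$ unchanged, so we may suppose that $V(H_{t_0+1})\ge k/2$. Then (1) and (8) give, conditionally,
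$$(1-\epsilon)(k-n)\ \ge\ E_QV(H_{t_0+n+1})\ \ge\ \frac k2-nf-\sum_{t=t_0+1}^{t_0+n}E_Q|c(H_t)|.$$
The sum is therefore at least $n(1-\epsilon-f)-(\frac12-\epsilon)k\ge1$, which proves (9).

Choose $t$ in this range with $E_Q|c(H_t)|\ge1/T$. Since $|c|\le T$, we have $Q(H_t\text{ is visible})\ge1/(2T^2)$. Consider the events
$$\sum_{j=t_0+1}^{t-1}\log\frac{Q(z_j\mid H_j)}{\mathrm{pr}(z_j\mid H_j)}\le n(\chi-\eta)+T^{2/3},\qquad -\sum_{j=t_0+1}^{t-1}\log Q(z_j\mid H_j)\le n\eta+T^{2/3}.$$
Under $Q$, the summands are bounded by a constant depending only on $f$ and $\epsilon$. In the second sum, their conditional mean is $\eta$. In the first, it is the Kullback–Leibler divergence of Bernoulli$(f)$ from a Bernoulli distribution with parameter in $[\epsilon,1-\epsilon]$. Because $f\le\frac12$, this divergence is largest at $1-\epsilon$, where it equals $\chi-\eta$. By the Azuma–Hoeffding inequality, each event fails with $Q$-probability $o(T^{-2})$.

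Let $S$ be the visible strata at time $t$ that have positive $Q$-probability and satisfy both events. Then $Q(S)\ge1/(4T^2)$ for large $T$. The first event bounds the likelihood ratio, so
$$p(S)\ge Q(S)\,e^{-n(\chi-\eta)-T^{2/3}}.$$
Given $H_{t_0+1}$, the second event allows at most $e^{n\eta+T^{2/3}}$ treatment continuations. Hence $|S|\le(2M)^{t_0}M^ne^{n\eta+T^{2/3}}$. If $u=f=0$, the treatments under $Q$ are deterministic. ∎

**Lemma 2.** *Fix $r\in(1,2]$ and put $\mu=\lambda(r)/2$.*

*(a) For $0\le m\le\mu$, the number $q=q(m)=\max\{\epsilon,\ (1+e^{2m/(r-1)})^{-1}\}$ satisfies*
$$q^re^m+(1-q)^re^{-m}\le M^{r-1}e^{-\zeta(r)}.$$

*(b) There is a pair $(u,f)$ with $rA+(r-1)B=\zeta(r)$.*

*Proof.* Write $\lambda=\lambda(r)$, and define
$$\Lambda(m)=\epsilon^re^m+(1-\epsilon)^re^{-m},\qquad m_*=\frac{r-1}2\log\frac{1-\epsilon}\epsilon.$$
Equation (5) gives $\Lambda(\mu)=M^{r-1}e^{-(1/2-\epsilon)\lambda}$. Therefore
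$$M^{r-1}e^{-\zeta(r)}=\max\{2^{1-r},\Lambda(\mu)\}. \tag{10}$$
At the argument $2m_*$, the left side of (5) equals $\{\epsilon^\epsilon(1-\epsilon)^{1-\epsilon}\}^{r-1}<1$. Hence $m_*<\mu$.

(a) If $m\le m_*$, then $e^{2m}=\{(1-q)/q\}^{r-1}$, and the expression equals $\{q(1-q)\}^{(r-1)/2}\le2^{1-r}$. In particular, $\Lambda(m_*)\le2^{1-r}$. If $m\in[m_*,\mu]$, the expression is $\Lambda(m)$, and convexity of $\Lambda$ with (10) gives the bound.

(b) If $\zeta(r)=(r-1)\log(2M)$, take $u=1$. Otherwise $\Lambda(\mu)>2^{1-r}\ge\Lambda(m_*)$, so $\Lambda'(\mu)>0$. Take $u=0$ and
$$f=\frac{(1-\epsilon)^re^{-\epsilon\lambda}}{M^{r-1}},\qquad 1-f=\frac{\epsilon^re^{(1-\epsilon)\lambda}}{M^{r-1}}.$$
The inequality $\Lambda'(\mu)>0$ says that $f<\frac12$. Taking logarithms in these two formulas gives
$$r\chi-\eta+(r-1)\log M=\lambda(1-\epsilon-f).$$
Multiplying by $\nu$ gives $rA+(r-1)B=(\frac12-\epsilon)\lambda=\zeta(r)$. ∎

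We next construct the least favourable design. Assume $(1-2\epsilon)T\ge2$, and let the covariates be independent and uniform. Put $s_0=0$, $s_t=2(z_1+\cdots+z_t)-t$, and
$$\tau=\min\{t\ge1:\ |s_t|>(1-2\epsilon)(T-t)-2\}.$$
Since the inequality fails at time $\tau-1$, we have $|s_\tau|<(1-2\epsilon)(T-\tau)$. Thus $\tau<T$ and
$$v=\frac{T/2-(z_1+\cdots+z_\tau)}{T-\tau}=\frac12-\frac{s_\tau}{2(T-\tau)}\in(\epsilon,1-\epsilon). \tag{11}$$

Let $m_j=\min(j/\sqrt T,\mu)$. The treatments are assigned as follows.

- If $t\le\tau$ and $s_{t-1}=0$, use a fair coin.
- If $t\le\tau$ and $|s_{t-1}|=j\ge1$, choose the treatment that increases $|s|$ with probability $q(m_j)$.
- If $t>\tau$, treat independently with probability $v$.

Call $w=(\mathbf z_1^\tau,\mathbf x_1^{\tau-1})$ the *stopping history*, and let $p(w)$ be its probability. By (11), $E(D\mid w)=T/2$ for every $w$. Hence $c(H_t)=0$ for $t\le\tau$, while $c(H_t)=1$ for $t>\tau$.

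**Lemma 3.** *For this design, $\sum_wp(w)^r\le\exp\{-\zeta(r)T+O(\sqrt T)\}$.*

*Proof.* Write $\zeta=\zeta(r)$ and $F(j)=\exp(\sum_{0\le i<j}m_i)$. For treatment histories up to the stopping time, define
$$W(\mathbf z_1^t)=\mathrm{pr}(\mathbf z_1^t)^r\,M^{-(r-1)t}\,F(|s_t|)\,e^{t\zeta-t/\sqrt T}.$$
For $j\ge1$, Lemma 2(a) and $m_{j-1}\ge m_j-1/\sqrt T$ give
$$q(m_j)^rF(j+1)+\{1-q(m_j)\}^rF(j-1)\le M^{r-1}e^{-\zeta+1/\sqrt T}F(j).$$
For $j=0$, the corresponding left side is $2^{1-r}F(1)=2^{1-r}F(0)$, which obeys the same bound by (10). Thus the values of $W$ on the two extensions of an unstopped history sum to at most its own value. It follows that $\sum W(\mathbf z_1^\tau)\le1$, summed over stopped treatment histories.

For every $j$, we have $\log F(j)\ge\mu j-\mu(\mu\sqrt T+1)$. At the stopping time,
$$\mu|s_\tau|\ge(\tfrac12-\epsilon)\lambda(r)(T-\tau)-2\mu\ge\zeta\,(T-\tau)-2\mu.$$
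Therefore
$$\sum_wp(w)^r=\sum_{\mathbf z_1^\tau}\mathrm{pr}(\mathbf z_1^\tau)^rM^{-(r-1)(\tau-1)}\le M^{r-1}e^{-\zeta T+(1+\mu^2)\sqrt T+3\mu}.\qquad ∎$$

We now prove the theorem.

*Upper bound.* In the design above, every visible stratum extends a stopping history. Since $\Phi(x)\le x^r$, summing over the $T$ times gives
$$J(\text{visible strata})\le TN^r\sum_wp(w)^r.$$
By Lemma 3, the upper limit in the theorem is at most $r\beta-\zeta(r)$ for each $r$. Hence it is at most $I(\beta)$.

*Lower bound.* For any nonempty set $S$ of strata at one time, those with $p(h)\ge p(S)/(2|S|)$ carry at least half of $p(S)$. Thus
$$J(S)\ge\tfrac14\min\left\{Np(S),\ N^2p(S)^2/|S|\right\}. \tag{12}$$
By Lemma 1, the lower limit is at least
$$I^*=\max_{u,f}\min\{\beta-A,\ 2\beta-2A-B\}=\max_{u,f}\ \min_{1\le r\le2}\{r\beta-rA-(r-1)B\}.$$

Reparametrize by $\nu_1=\nu f$ and $\nu_0=\nu(1-f)$. These range over the triangle
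$$0\le\nu_1\le\nu_0,\qquad (1-\epsilon)\nu_0-\epsilon\nu_1\le\tfrac12-\epsilon,$$
and $u$ is affine in $(\nu_0,\nu_1)$. For fixed $r$, the objective is an affine function plus $\nu\eta$, so it is continuous and concave in $(\nu_0,\nu_1)$. It is also affine in $r$. The minimax theorem for continuous concave–convex functions on compact convex sets (Sion 1958) allows us to interchange the maximum and the minimum.

For $r>1$, the resulting maximum is at least $r\beta-\zeta(r)\ge I(\beta)$ by Lemma 2(b). For $r=1$, the choice $u=1$ gives $\beta\ge I(\beta)$. Hence $I^*\ge I(\beta)$. Together with the upper bound, this proves the limit and shows that $I^*=I(\beta)$.

*Sign of the exponent.* If $\beta\le\kappa$, taking $r=2$ in (6) gives $I(\beta)\le0$. If $\beta>\kappa$, choose $(u,f)$ with $2A+B=2\kappa$ by Lemma 2(b). Then $2\beta-2A-B>0$, and $\beta-A>0$ because $B\ge0$. Hence $I(\beta)=I^*>0$. ∎

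### Proof of Theorem 3 in Section 4.1

*Coverage.* Fix a cell $C$ at time $t$, and condition on $(H_t,z_t)$ for all units. The pairs are then fixed and independent. A pair from stratum $h$ has differences in $y$ and $D/T$ that lie in $[-1,1]$, with means $\psi c(h)/T$ and $c(h)/T$ by (2). Thus the conditional mean of $\bar y_C$ is $\psi$ times that of $\bar d_C$.

Put $\rho_C=\sqrt{2L/n_C}$. By Hoeffding's inequality, each average differs from its conditional mean by more than $\rho_C$ with probability at most $2e^{-L}$. There are at most $(2M)^T$ cells. So the event $\mathcal E$ that no such deviation occurs has probability at least $1-1/N$. On $\mathcal E$, we have $\psi\in\mathcal I$, because $|\psi|\le1$. If $\psi=0$, then $\hat\psi=0$ on $\mathcal E$, and so $E\hat\psi^2\le1/N$.

*Error given the pairs.* Let $\psi\ne0$, and let $C$ be a visible cell with common coefficient $c_C$ and $n_C\ge1$. On $\mathcal E$,
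$$|\hat\psi-\psi|\,|\bar d_C|\le4\rho_C,\qquad |c_C|/T\le|\bar d_C|+\rho_C.$$
Since $|\hat\psi-\psi|\le2$, we obtain $|\hat\psi-\psi|\,|c_C|/T\le6\rho_C$. Visibility then gives
$$(\hat\psi-\psi)^2\le288LT^4/n_C. \tag{13}$$

*Number of pairs.* For a stratum $h$, put $x=\epsilon p(h)$ and $\ell=\min(\lfloor N/2\rfloor,\lceil1/x\rceil)$. Form $\lfloor N/(2\ell)\rfloor$ disjoint blocks of $2\ell$ units. A block supplies a pair if its first half contains a treated unit from $h$ and its second half contains a control unit from $h$. This has probability at least $(1-e^{-\ell x})^2\ge\min(1,\ell x)^2/4$.

If $\ell=\lceil1/x\rceil$, there are at least $Nx/8$ blocks, so the expected number of pairs is at least $Nx/32$. Otherwise $N/3\le\ell<1/x$, and the expected number is at least $(Nx)^2/36$. Summing over $h\in C$ gives
$$En_C\ge\epsilon^2J(C)/36. \tag{14}$$

Deleting one unit lowers $n_C$ by zero or one, and by zero unless the unit is one of the $2n_C$ paired units. The Efron–Stein inequality therefore gives $\mathrm{var}(n_C)\le2En_C$. By Chebyshev's inequality, $\mathrm{pr}(n_C<En_C/2)\le8/En_C$. With (13), we obtain
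$$E(\hat\psi-\psi)^2\le\frac{576LT^4}{En_C}+\frac4N+\frac{32}{En_C}.$$
The result follows from (14) and $En_C\le N$. ∎

### Proof of Theorem 4 in Section 4.2

*Upper bound.* If $\psi\neq0$, the visible strata form a union of at most $GT$ cells. One of these has $J(C)\ge J(\text{visible strata})/(GT)$. Since $L=O(T)$, Theorems 2 and 3 bound the risk by $e^{-I(\beta)T+o(T)}$, uniformly. The same bound holds for $\psi=0$ because $I(\beta)\le\beta$. The risk is also at most four.

*Two families of distributions.* We hide the net effect by random confounding that a single unit cannot reveal. For one treatment, this device appears in Robins and Ritov (1997), Robins et al. (2009) and Zeng et al. (2024).

Fix $r\in(1,2]$ and $\epsilon'\in(\epsilon,\frac12)$, and put $a=\epsilon'-\epsilon$. Take the design of Lemma 3 with $\epsilon'$ in place of $\epsilon$, so that $v\in(\epsilon',1-\epsilon')$. Let $b_1,\ldots,b_M$ consist of $\lfloor M/2\rfloor$ ones, as many minus ones, and one zero if $M$ is odd. Their mean is zero, and their mean square is $\sigma^2\ge2/3$.

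To every history $(\mathbf z_1^{t-1},\mathbf x_1^{t-2})$ with $\tau<t\le T$, attach an independent uniform shift $\omega$ modulo $M$. Put $\xi_t=b_{x_{t-1}+\omega}$, with the index taken modulo $M$. The shifts are drawn once and shared by all units. Keep the covariates uniform and keep the assignment up to time $\tau$. For $t>\tau$, set
$$\pi(H_t)=v+a\xi_t\in[\epsilon,1-\epsilon].$$
For $0\le\psi\le a/4$, let $y$ be binary with
$$E(y\mid\mathbf z_1^T,\mathbf x_1^{T-1})=\frac12+\frac\psi T\sum_{t>\tau}\left\{z_t-v-\frac{v(1-v)}{a\sigma^2}\,\xi_t\right\}. \tag{15}$$
This differs from $\frac12$ by at most $\psi\{1+3/(8a)\}\le\psi/a\le\frac14$, so it is a valid probability.

Fix the shifts. Each $\xi_t$ is a function of $H_t$ and has mean zero given $(H_{t-1},z_{t-1})$. Hence we still have $c(H_t)=0$ for $t\le\tau$ and $c(H_t)=1$ for $t>\tau$.

By (11), $\sum_{t>\tau}(z_t-v)=D-T/2$. The terms in $\xi$ contribute nothing to a point effect at time $t$: those with index at most $t$ are functions of $H_t$, and the others have mean zero given $(H_t,z_t)$. Thus (2) holds with $\phi=\psi/T$. The distribution belongs to $\mathcal P(g)$ for the pattern with classes $\{t\le\tau\}$ and $\{t>\tau\}$, which depends only on the treatment history.

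*One unit reveals nothing.* Along a fixed path, the $\xi_t$ are independent under the random shifts, with mean zero and variance $\sigma^2$. The likelihood factor at a time $t>\tau$ is
$$v^{z_t}(1-v)^{1-z_t}\left\{1+\frac{a\xi_t(z_t-v)}{v(1-v)}\right\}.$$
Given the path of one unit, the posterior mean of $\xi_t$ is therefore $a\sigma^2(z_t-v)/\{v(1-v)\}$. Substitution in (15) gives exactly $\frac12$. So the distribution of one unit given its stopping history, averaged over the shifts, does not depend on $\psi$.

*The whole sample.* Let $P_\psi$ be the distribution of the $N$ units averaged over the shifts. The stopping histories are independent of the shifts, and their distribution does not depend on $\psi$. Given them, groups of units with different stopping histories use disjoint sets of shifts and are independent. The divergence $\mathrm{KL}(P_\delta\|P_0)$ is thus an expected sum over groups.

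A group of one unit contributes zero. A group of $n\ge2$ units contributes at most the divergence obtained by revealing the shifts. Given the shifts, the two designs coincide, and the divergence of Bernoulli$(\frac12+x)$ from Bernoulli$(\frac12)$ is at most $4x^2$. The contribution is therefore at most $4n\delta^2/a^2$.

The expected number of units that share their stopping history with another unit is at most
$$\Xi=\sum_w\Phi\{Np(w)\}\le N^r\sum_wp(w)^r\le e^{\{r\beta-\zeta'(r)\}T+o(T)}.$$
Here we used Lemma 3, and $\zeta'$ denotes $\zeta$ computed with $\epsilon'$. Hence
$$\mathrm{KL}(P_\delta\|P_0)\le4\delta^2\,\Xi/a^2. \tag{16}$$

Take $\delta=(a/4)\min(1,\Xi^{-1/2})$. The divergence is then at most $\frac14$, and the total variation distance is at most $\frac12$ by Pinsker's inequality. For any estimate $\tilde\psi$, we have $\tilde\psi^2+(\tilde\psi-\delta)^2\ge\delta^2/2$. Averaging its risk over the two families gives
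$$R_G\ge\frac{\delta^2}8=\frac{a^2}{128}\min(1,\Xi^{-1}).$$
Therefore $\limsup(-T^{-1}\log R_G)\le\max\{r\beta-\zeta'(r),0\}$. The root of (5) is simple, so $\zeta'(r)\to\zeta(r)$ as $\epsilon'\downarrow\epsilon$. Taking this limit and then the infimum over $r$ proves the exponent.

If $\beta<\kappa$, take $r=2$ and fix $\epsilon'$ with $2\beta<\zeta'(2)$. Then $\Xi\to0$. With the constant $\delta=a/4$, (16) shows that the total variation distance between $P_0$ and $P_\delta$ tends to zero. The two maximal error probabilities of any test therefore sum to at least $1-o(1)$. ∎

### Proof of Corollary 1 in Section 4.3

(a) The distributions in the preceding proof belong to $\mathcal P_z\subseteq\mathcal P$.

(b) For every pattern, the strata at time $T$ form a visible cell, with total probability one and at most $(2M)^T$ members. By (12) and Theorem 3, $\hat\psi$ attains at least the exponent $\min\{\beta,2\beta-\log(2M)\}$. If $\kappa=\frac12\log(2M)$, then taking $r\downarrow1$ and $r=2$ in (6) shows that $I(\beta)$ is at most this number. Part (a) gives equality of the positive parts.

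(c) The last cell gives consistency when $\beta>\frac12\log(2M)$. For the other bounds, apply Lemma 1 with $u=f=0$, so that $A=\alpha\log(1/\epsilon)$ and $B=\alpha\log M$.

In $\mathcal P_z$, take $g$ to be the partition by treatment history. The set $S$ then lies in one cell. By (12), $J(S)$ grows exponentially when $\beta>A+B/2=\alpha\log(\sqrt M/\epsilon)$.

In $\mathcal P$, take the finest partition. Some $h\in S$ has $p(h)\ge p(S)/|S|$, so $\Phi\{Np(h)\}$ grows exponentially when $\beta>A+B=\alpha\log(M/\epsilon)$.

In both cases, Theorem 3 gives uniform consistency. ∎
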